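# A short energy proof of the convergence of the GDSSOR iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Wang, Xu and Cui proved a convergence theorem for the generalized double steps scale-SOR (GDSSOR) iteration applied to $(W+iT)x=b$, where $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semi-definite. We give a short, self-contained proof of this theorem. The errors satisfy a three-term recurrence along which a positive quadratic form decreases. The proof needs no eigenvalues of the SOR matrix and no root criterion for quadratics, and it treats real and imaginary Jacobi eigenvalues together. It also works for all positive scaling parameters, so the original restrictions on them can be dropped. Rescaling the argument leads to the exact convergence interval and the optimal relaxation parameter.

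*Keywords:* Complex symmetric linear systems, SOR acceleration, Energy identity, Convergence, Optimal parameter

*2020 MSC:* 65F10, 65F50

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T\ne0$ positive semi-definite. These assumptions hold throughout. The problem is to compute the solution $x_*$ of

$$Ax\equiv(W+iT)x=b,\qquad b\in\mathbb C^n. \tag{1}$$

Damped vibration problems and implicit time discretizations are typical sources of such systems [1].

Many splitting methods for (1) descend from the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2] and its modification by Bai, Benzi and Chen [1]. Hezari et al. [6] obtained the scale-splitting iteration by splitting a complex multiple of $A$. Salkuyeh [12] and Zheng et al. [18] alternated two such splittings. A version with two independent scaling parameters appears in Salkuyeh and Siahkolaei [14] and, under the name GDSS, in Huang et al. [7]. The latter authors added SOR acceleration in the manner of [3], which gives the following scheme.

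**The GDSSOR iteration method:** Fix $\alpha,\beta,\omega>0$ and $x^{(0)},y^{(0)}\in\mathbb C^n$. For $k\ge0$, solve

$$\begin{cases}(\alpha W+T)x^{(k+1)}=(1-\omega)(\alpha W+T)x^{(k)}+\omega[i(W-\alpha T)y^{(k)}+(\alpha-i)b],\\ (\beta T+W)y^{(k+1)}=(1-\omega)(\beta T+W)y^{(k)}+\omega[i(\beta W-T)x^{(k+1)}+(1-\beta i)b].\end{cases} \tag{2}$$

The method is *convergent* if both sequences tend to $x_*$ for all initial vectors.

Let $J$ be the block Jacobi matrix associated with (2), and let $M$ be the GDSS iteration matrix. Both are written out in Section 2. Let $t_{\min}$ and $t_{\max}$ be the extreme eigenvalues of $W^{-1}T$. The main theorem of Huang et al. [7, Theorem 3.1] assumes that

$$\bigl(t_{\min}>0\ \text{ and }\ \alpha\le\beta\le\alpha+2t_{\min}\bigr)\qquad\text{or}\qquad \beta<\alpha\le\beta+\frac{2(1+\beta^2)}{t_{\max}}. \tag{3}$$

It states that, when the eigenvalues of $J$ are real, convergence is equivalent to $0<\omega<2$. When they are purely imaginary, $0<\omega<2/(1+\sqrt{\rho(M)})$ is sufficient.

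The proof in [7] first deduces $\rho(M)<1$ from (3) by a case analysis. Two lemmas then determine the spectra of $M$ and $J$, and Young's relation $(\lambda+\omega-1)^2=\lambda\omega^2\mu^2$ is quoted to pass to the SOR matrix. Finally, a root criterion for real quadratics is quoted, and the resulting inequalities are solved separately for real and imaginary $\mu$. The shortest related proof known to us is that of Salkuyeh, Hezari and Edalatpour [13, Theorem 1], for SOR on the real form of (1). Only imaginary Jacobi eigenvalues occur there, and the proof also rests on the eigenvalue relation and the root criterion.

We use none of these steps. One polynomial identity shows that $I-M$ is positive definite, in a suitable inner product, for all $\alpha,\beta>0$. One energy identity then gives convergence. In particular, condition (3) is unnecessary.

The ingredients have classical origins. Proving convergence of relaxation by the decrease of a quadratic form goes back to Reich [11] and Ostrowski [10] for symmetric systems. Golub and Varga [4] connected two-cyclic SOR with three-term recurrences. Lemma 3.1 is an elementary instance of Samarskii's energy method for three-level schemes [15]; see [9] for other Lyapunov functions for such recurrences. Identity (7) is equivalent to a splitting recorded in [14], and the determinant argument for $\omega<2$ is Kahan's [8]. The formulas of Section 4 are instances of the classical theory for complex Jacobi eigenvalues [16, 17]; see also [5] for spectra that are partly real and partly imaginary. Our contribution is the short route to the theorem and the removal of (3). No result of these papers is assumed below.

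Section 2 derives the error recurrence, and Section 3 proves the convergence theorem. Section 4, which that proof does not need, treats sharpness and the optimal $\omega$. Section 5 concludes.

We use the inner product $\langle u,v\rangle=v^*Wu$ on $\mathbb C^n$. Norms, self-adjointness and the orderings $\prec$ and $\preceq$ of self-adjoint matrices all refer to it. The spectrum and spectral radius of $X$ are written $\sigma(X)$ and $\rho(X)$.

## 2. The error recurrence of the GDSSOR iteration method

The matrix $S=W^{-1}T$ is self-adjoint and positive semi-definite, because $\langle Su,v\rangle=v^*Tu$. In particular, $A=W(I+iS)$ is nonsingular. Put

$$c=1-\omega,\qquad P=i(\alpha I+S)^{-1}(I-\alpha S),\qquad Q=i(I+\beta S)^{-1}(\beta I-S).$$

The pair $(x_*,x_*)$ is a fixed point of (2). Hence the errors $d_k=x^{(k)}-x_*$ and $e_k=y^{(k)}-x_*$ satisfy

$$d_{k+1}-cd_k=\omega Pe_k,\qquad e_{k+1}-ce_k=\omega Qd_{k+1}. \tag{4}$$

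The GDSSOR, block Jacobi and GDSS iteration matrices are, respectively,

$$G_\omega=\begin{pmatrix}I&0\\ \omega Q&cI\end{pmatrix}\begin{pmatrix}cI&\omega P\\0&I\end{pmatrix},\qquad J=\begin{pmatrix}0&P\\Q&0\end{pmatrix},\qquad M=QP=PQ. \tag{5}$$

From each equation in (4), subtract $c$ times the same equation at the previous step, and substitute the other equation. Both $z_k=d_k$ and $z_k=e_k$ then satisfy

$$z_{k+1}-2cz_k+c^2z_{k-1}=\omega^2Mz_k,\qquad k\ge1. \tag{6}$$

The matrix $M$ is a real rational function of $S$, so it is self-adjoint. The identity $(\alpha+t)(1+\beta t)+(1-\alpha t)(\beta-t)=(\alpha+\beta)(1+t^2)$ gives

$$I-M=(\alpha+\beta)(I+S^2)(\alpha I+S)^{-1}(I+\beta S)^{-1}\succ0. \tag{7}$$

Finally, $J^2=\operatorname{diag}(M,M)$, so $\sigma(M)=\{\mu^2:\mu\in\sigma(J)\}$. Thus each $\mu\in\sigma(J)$ is real or purely imaginary, and

$$M\succeq-\eta^2I,\qquad\text{where}\quad \eta:=\max_{\mu\in\sigma(J)}|\operatorname{Im}\mu|\le\sqrt{\rho(M)}. \tag{8}$$

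## 3. Convergence analysis of the GDSSOR iteration method

We need one lemma.

**Lemma 3.1.** *Let $K$ be self-adjoint with $-I\prec K\prec I$, and let $0\le\gamma<1$. If*

$$z_{k+1}-Kz_k=-\gamma\,(z_{k-1}-Kz_k)\qquad\text{for all }k\ge1, \tag{9}$$

*then $z_k\to0$.*

**Proof.** We have $q:=\|K\|<1$. Define

$$E(u,v)=\|u\|^2+\|v\|^2-2\operatorname{Re}\langle u,Kv\rangle=\|u-Kv\|^2+\|v\|^2-\|Kv\|^2.$$

The first expression is symmetric in $u$ and $v$. The second shows that $E_k:=E(z_{k+1},z_k)\ge(1-q^2)\|z_k\|^2$. By symmetry and (9),

$$E_{k-1}-E_k=E(z_{k-1},z_k)-E(z_{k+1},z_k)=(1-\gamma^2)\|z_{k-1}-Kz_k\|^2.$$

So $E_k$ is nonincreasing and converges. Consequently $(z_k)$ is bounded and $z_{k-1}-Kz_k\to0$. The finite number $L=\limsup\|z_k\|$ therefore satisfies $L\le qL$, and $L=0$. ■

**Theorem 3.1.** *Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semi-definite, and let $\alpha,\beta>0$ be arbitrary. With $\eta$ as in (8), the GDSSOR iteration method is convergent if*

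$$0<\omega<\frac2{1+\eta}, \tag{10}$$

*and it is convergent only if $0<\omega<2$. In particular:*

- *If all eigenvalues of $J$ are real, the method is convergent if and only if $0<\omega<2$.*
- *If some or all eigenvalues of $J$ are purely imaginary, the method is convergent for $0<\omega<2/(1+\sqrt{\rho(M)})$.*

**Proof.** Recurrence (6) is (9) with

$$\gamma=c^2,\qquad K=\frac{2cI+\omega^2M}{1+c^2}.$$

Assume (10), so that $c^2<1$ and $2-\omega>\omega\eta\ge0$. By (7) and (8),

$$(1+c^2)(I-K)=\omega^2(I-M)\succ0,\qquad (1+c^2)(I+K)=(2-\omega)^2I+\omega^2M\succ0.$$

Lemma 3.1 gives $d_k\to0$ and $e_k\to0$.

Conversely, convergence means $G_\omega^k\to0$. Since $\det G_\omega=c^{2n}$ by (5), this forces $|c|<1$, that is, $0<\omega<2$.

The two particular statements follow from $\eta=0$ and $\eta\le\sqrt{\rho(M)}$, respectively. ■

This proves [7, Theorem 3.1] in full, without assumption (3).

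**Remark 3.1.** The proof has a simple geometric reading. The level sets of $E(\cdot,z_k)$ are spheres centered at $Kz_k$. One GDSSOR step replaces $z_{k-1}$ by a point $z_{k+1}$ on the opposite side of this center, at $(1-\omega)^2$ times the distance. The energy therefore cannot increase, whether the Jacobi eigenvalues are real or imaginary.

**Remark 3.2.** Dropping (3) adds new cases. Let $T$ be singular and $\alpha=\beta$. Then

$$I+M=2(1+\alpha^2)S(\alpha I+S)^{-1}(I+\alpha S)^{-1}$$

is positive semi-definite and singular, so $\eta=\rho(M)=1$. Condition (3) fails and the unrelaxed iteration is not convergent. Theorem 3.1 still gives convergence for every $0<\omega<1$.

## 4. The choice of the relaxation parameter

Lemma 3.1 also gives the rate of convergence when it is applied to rescaled errors. Put $\xi=\max_{\mu\in\sigma(J)}|\operatorname{Re}\mu|$. By Section 2, we have $\xi<1$ and $-\eta^2I\preceq M\preceq\xi^2I$. Moreover, each of $\xi^2$ and $-\eta^2$ is an eigenvalue of $M$ if it is nonzero.

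**Lemma 4.1.** *Let $W,T,\alpha,\beta$ be as in Theorem 3.1, and let $\omega,s>0$. Then $\rho(G_\omega)<s^2$ if and only if*

$$\omega\xi s<s^2-c\qquad\text{and}\qquad\omega\eta s<s^2+c. \tag{11}$$

**Proof.** Assume (11). Then $|c|<s^2$. If $z_k$ satisfies (6), then $s^{-2k}z_k$ satisfies (9) with

$$\gamma=\frac{c^2}{s^4}<1,\qquad K=\frac{s^2(2cI+\omega^2M)}{s^4+c^2}.$$

By (11),

$$(s^4+c^2)(I\mp K)=(s^2\mp c)^2I\mp s^2\omega^2M\succ0.$$

Lemma 3.1 gives $(s^{-2}G_\omega)^k\to0$, so $\rho(G_\omega)<s^2$.

Conversely, let $\rho(G_\omega)<s^2$. Then $|c|<s^2$, because $\det G_\omega=c^{2n}$. Suppose that (11) fails.

- If the first inequality fails, then $\xi>0$, and by continuity $\omega\xi t=t^2-c$ for some $t\ge s$. Put $m=\xi^2$ and $\lambda=t^2$.
- If the second fails, then $\eta>0$, and $\omega\eta t=t^2+c$ for some $t\ge s$. Put $m=-\eta^2$ and $\lambda=-t^2$.

In either case $(\lambda-c)^2=\lambda\omega^2m\ne0$, and $Mv=mv$ for some $v\ne0$. Hence $d_k=\lambda^k\omega Pv$, $e_k=\lambda^k(\lambda-c)v$ is a nonzero solution of (4). So $\lambda\in\sigma(G_\omega)$ and $|\lambda|\ge s^2$, a contradiction. ■

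**Theorem 4.1.** *Let $W,T,\alpha,\beta$ be as in Theorem 3.1. Then (10) is necessary as well as sufficient for convergence. The function $\omega\mapsto\rho(G_\omega)$ has a unique minimizer $\omega^*$ on $(0,\infty)$. With $\delta=\sqrt{1-\xi^2+\eta^2}$,*

$$\omega^*=\frac2{1+\delta},\qquad \rho(G_{\omega^*})=\left(\frac{\xi+\eta}{1+\delta}\right)^2. \tag{12}$$

**Proof.** Convergence implies $\rho(G_\omega)<1$. For $s=1$, the second inequality in (11) is $\omega<2/(1+\eta)$. This proves the first assertion.

Write (11) as

$$f(\omega,s):=s^2-1+\omega(1-\xi s)>0,\qquad g(\omega,s):=s^2+1-\omega(1+\eta s)>0.$$

Define $\omega^*$ by (12), and let $s_\pm=(\xi\pm\eta)/(1+\delta)$. Then $|s_-|\le s_+<1$, since $\xi<1$ and $\eta<\delta$. Also $s_++s_-=\omega^*\xi$, $s_+-s_-=\omega^*\eta$ and $s_+s_-=\omega^*-1$. Therefore

$$f(\omega^*,s)=(s-s_+)(s-s_-),\qquad g(\omega^*,s)=(s-s_+)(s+s_-).$$

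For $s>0$, both are positive exactly when $s>s_+$. Lemma 4.1 gives $\rho(G_{\omega^*})=s_+^2$.

Now suppose $\rho(G_\omega)\le s_+^2$. Letting $s\downarrow s_+$ in Lemma 4.1, we obtain

$$0\le f(\omega,s_+)=(\omega-\omega^*)(1-\xi s_+),\qquad 0\le g(\omega,s_+)=(\omega^*-\omega)(1+\eta s_+).$$

The factors $1-\xi s_+$ and $1+\eta s_+$ are positive, so $\omega=\omega^*$. ■

**Remark 4.1.** If $\sigma(J)$ is real, then $(\xi,\eta)=(\rho(J),0)$, and (12) gives $\omega^*=2/(1+\sqrt{1-\rho(J)^2})$ with convergence factor $\omega^*-1$. If $\sigma(J)$ is purely imaginary, then $(\xi,\eta)=(0,\rho(J))$, and $\omega^*=2/(1+\sqrt{1+\rho(J)^2})$ with factor $1-\omega^*$. These are the two assertions of [7, Theorem 4.1].

## 5. Conclusions

For real symmetric $W$ and $T$, with $W$ positive definite and $T$ positive semi-definite, the GDSSOR convergence theorem follows from recurrence (6), identity (7) and the decrease of one quadratic form. A determinant supplies the necessity of $\omega<2$. The argument applies to all positive $\alpha$ and $\beta$ and does not require the underlying GDSS iteration to converge. After rescaling, the same lemma and one explicit solution of the error equations determine the exact convergence interval and the optimal relaxation parameter.
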